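\documentclass[11pt]{amsart}
\usepackage{enumerate,amsmath,amssymb,tikz-cd}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\indep}{\perp\!\!\!\perp}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\C{{\mathbb C}}
\def\OO{{\mathbb O}}
\def\Re{{\mathcal R}}
\newcommand{\mt}[1]{\boldsymbol{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\def\bG{\mt{\Gamma}}
\def\bff{\mt{f}}
\def\bu{\mt{u}}
\def\bv{\mt{v}}
\def\bn{\mt{n}}
\def\bk{\mt{k}}
\def\bz{\mt{z}}
\def\bT{\mt{\Theta}}
\def\bt{\mt{\theta}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Restriction}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title[Random coefficients models with unknown basis functions]{Nonparametric classes for identification from one cross section in random coefficients models with unknown basis functions}
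\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers the model $Y=g(X,\bT)+\alpha$, where $X$ is exogenous, $g$ is unknown, $\bT$ has arbitrary dimension, and each individual is observed once. We expand $g$ as a series of unknown functions of $X$ with dependent random coefficients and give classes in which the joint law of all potential outcomes is identified, without monotonicity. In the main class, $X$ varies over an interval, responses have finite smoothness, the quadratic covariation of the responses of two individuals is constant in $x$ up to a common factor, and the coefficients satisfy moment and completeness conditions. Within this class, the data determine the model up to $x$-dependent symmetries of the law of the coefficients. For every atomless and compactly supported law of $\bT$ in $\R^k$, the class contains almost every $g$ under a Gaussian measure whose covariance is Mat\'ern of noninteger order in $x$ and squared exponential in $\bt$. With an independent error of mean zero and finite variance, almost every such $g$ is identified in the class if and only if the law of $\bT$ has finitely many Euclidean symmetries. We also identify finite sums of unknown algebraically independent functions, on supports which can be discrete, when the law of the coefficients is moment determinate and generic.
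\end{abstract}

\maketitle

\section{Introduction}
The share of individuals who gain from a change in a regressor and the distribution of an elasticity are features of the joint law of the outcomes that one individual would have at several values of the regressor. A cross section with an exogenous regressor only reveals the marginal laws (see, \emph{e.g.}, \cite{HN,HSC,HM}). Two restrictions commonly close the gap: monotonicity in a scalar unobservable (see \cite{Matzkin}) and linearity in a vector of random coefficients (see \cite{BM,Masten}). Gaillac and Gautier \cite{GG} show how far the second one goes. A moment determinate law of the coefficients is identified as soon as the regressors satisfy no polynomial equation, and the regressors can all be transforms of one variable. They use this to approach the model $Y=g(X,\bT)$, with $g$ unknown and $\bT$ of arbitrary dimension, by keeping finitely many terms of the expansion of $g$ in a basis chosen by the researcher. One would like to know whether the basis has to be known and whether the expansion has to be truncated.

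This paper gives classes in which neither is needed. The main restriction is that responses have finite smoothness and that the small-scale comovement of the responses of two individuals is the same at all values of the regressor, up to a common factor. Under this restriction and moment and completeness conditions on the coefficients, Theorem \ref{t:main} shows that the conditional laws on an interval determine the infinitely many unknown functions and the law of their coefficients, up to symmetries of that law. Theorem \ref{t:gauss} shows that the class contains almost every structural function under a standard Gaussian measure, and that identification then fails exactly when the law of $\bT$ has a continuous rotational symmetry. For example, it holds when $\bT$ is uniform on a cube of any dimension and fails when $\bT$ is uniform on a disc. The class involves no knowledge of the dimension or the law of $\bT$, or of the Gaussian measure. Theorem \ref{t:finite} treats finite sums, with functions of any smoothness and supports which can be discrete. For generic determinate laws, the algebraic condition of \cite{GG} remains identifying when the functions and their number are unknown. Like monotonicity, these restrictions are identifying assumptions, and the competing models are restricted as well. We do not study rates of estimation.

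Recent results on random coefficients with limited variation, such as \cite{BP}, take the design as known. Unknown functions appear in \cite{LP}, with independent coefficients which rescale the regressors, and in \cite{Breunig}, where they shift the coefficients of known regressors. Finitely many types are assumed in \cite{FG}, and \cite{CHH,Evdokimov} use several measurements per individual. Three ideas used below come from elsewhere. Local covariances are used to recover a latent Euclidean structure in \cite{SC,TC}. Distinct variance ratios are used to separate components in \cite{Rigobon}. Polynomial identities between moments are used to recover unknown angles in planar tomography in \cite{BB}.

Section \ref{s:prel} sets up the model and the identification strategy. Section \ref{s:inf} is on the nonseparable model and Section \ref{s:fin} on finite sums. Auxiliary results and proofs are collected in the appendix.

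\section{Preliminaries}\label{s:prel}
Vectors and sequences are in bold, $\bu\cdot\bv=\sum_ju_jv_j$, without conjugation, and $|\bu|$ is the Euclidean norm. We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, and $[r]=\{1,\dots,r\}$. Multi-indices have finitely many nonzero entries and $\mt{e}_j$ is the $j$th unit multi-index. $\mathrm{O}(r)$ is the orthogonal group. For a random element $Z$, $\P_Z$ is its law, $\mathbb S_Z$ its support, and $\|Z\|_q$ its $L^q$ norm. The symbol $\sim$ denotes equality in law. A law on $\R^r$ is determinate if it has moments of all orders and no other law has the same moments.

We consider models of the form
\begin{equation}\label{e:model}
Y=Y(X),\qquad Y(x)=\alpha+\sum_{j\in J}\Gamma_jf_j(x),\qquad (\alpha,\bG)\indep X,
\end{equation}
where $J=[r]$ or $J=\N$. A \emph{structure} $S$ consists of $J$, the real functions $\bff=(f_j)_{j\in J}$, and the law $\P_{\alpha,\bG}$. All are unknown. The nonseparable model
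\begin{equation}\label{e:NL}
Y=g(X,\bT)+\alpha,\qquad(\alpha,\bT)\indep X,\qquad\E[\alpha|\bT]=0,\qquad \E[\alpha^2]<\infty,
\end{equation}
has this form when $g(x,\cdot)\in L^2(\P_{\bT})$. Indeed, given an orthonormal basis $(\psi_j)$ of $L^2(\P_{\bT})$, take $\Gamma_j=\psi_j(\bT)$ and $f_j(x)=\E[g(x,\bT)\psi_j(\bT)]$. The case $\alpha=0$ is allowed.

As in \cite{GG}, the data are the laws $\P_{Y(x)}$ for $x\in\mathbb S_X$. Two structures are \emph{observationally equivalent} if they give the same data. The parameter of interest is the \emph{response law}, namely the law of the process $(Y(x))_{x\in\mathbb S_X}$. Objects attached to a second structure carry a tilde.

\begin{definition}
$S$ is identified under a restriction $\Re$ if it satisfies $\Re$ and all observationally equivalent structures which satisfy $\Re$ have the same response law as $S$.
\end{definition}

Some restriction is needed. The model $\wt Y(x)=Q(U|x)$, where $U$ is uniform and $Q$ is the conditional quantile function, fits any data.

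Let $s=m+H$ with $m\in\N_0$ and $H\in(0,1)$. For $F\in C^m[0,1]$, set
$$\Delta_{n,k}F=F^{(m)}(k2^{-n})-F^{(m)}((k-1)2^{-n}),\qquad k\in[2^n].$$
For an array $(a_k)_{k\in[2^n]}$, let $|a|_n^2=2^{n(2H-1)}\sum_k|a_k|^2$, and define
$$\|F\|_{(s)}=\|F\|_{C^m}+\sup_n|\Delta_{n,\cdot}F|_n.$$
We say that $F$ and $F'$ have \emph{bracket} $[F,F']_s=w$ if $w$ is continuous and
\begin{equation}\label{e:bracket}
\forall x\in[0,1],\qquad 2^{n(2H-1)}\sum_{k\le2^nx}\Delta_{n,k}F\,\Delta_{n,k}F'\longrightarrow\int_0^xw(y)dy .
\end{equation}
For $H=1/2$, this is the density of the pathwise quadratic covariation of the $m$th derivatives (see \cite{Follmer}). A function in $C^{m+1}[0,1]$ has bracket zero with every function of finite norm.

The identification strategy is the following. A conditional moment of $Y$ has the form $\Phi\circ\bff$, where both the function $\Phi$ and the curve $\bff$ are unknown. Suppose that $[f_i,f_j]_s$ equals $\lambda_jw$ if $i=j$ and $0$ otherwise, and let $\{\Phi,\Psi\}=\sum_j\lambda_j\partial_j\Phi\,\partial_j\Psi$. By Lemma \ref{l:chain}, the diagram
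\begin{equation}\label{e:diag}
\begin{tikzcd}[column sep=6pc]
(\Phi,\Psi)\arrow{r}{\text{composition with }\bff}\arrow{d}&(\Phi\circ\bff,\Psi\circ\bff)\arrow{d}{\text{bracket divided by }w}\\
\{\Phi,\Psi\}\arrow{r}{\text{composition with }\bff}&\{\Phi,\Psi\}\circ\bff
\end{tikzcd}
\end{equation}
commutes. Once $w$ is known, the right arrow only uses the data. Iterating it gives derivatives of $\Phi$ in directions which leave the curve, and these derivatives are mixed moments of the coefficients.

\section{The nonseparable model}\label{s:inf}
In this section $\mathbb S_X$ is an interval. It can be arbitrarily short and we rescale it to $[0,1]$. With several regressors, the results apply along any curve in the support on which the restrictions hold. The baseline restriction is $\Re_{N,0}$.

\begin{assumption}[$\Re_{N,0}$]\leavevmode
\begin{enumerate}[\textup{(}i\textup{)}]
\item The $\Gamma_j$ are orthonormal in $L^2$ and each has a determinate law. The variable $\alpha$ is in $L^2$ and is orthogonal to them.
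\item There is a noninteger $s=m+H>0$ such that $\sum_j\|f_j\|_{(s)}\|\Gamma_j\|_q<\infty$ for all $q\in\N$.
\item There are numbers $\lambda_j>0$ and a positive $w\in C^{m+1}[0,1]$ such that $[f_j,f_j]_s=\lambda_jw$ and $[f_i,f_j]_s=0$ for $i\ne j$.
\end{enumerate}
\end{assumption}

The researcher does not know $s$, $w$, or the $\lambda_j$. The coefficients need not be centered or independent. By (iii), the responses of two individuals with coefficients $\mt{\gamma}$ and $\mt{\gamma}'$ have bracket $w(x)\sum_j\lambda_j\gamma_j\gamma_j'$. This is a function of $x$ times a function of the pair of individuals, as is the product of two marginal effects in the linear model with one regressor. The restriction leaves the coarse shape of the responses free, because (iii) is unaffected when functions in $C^{m+1}$ are added to the $f_j$. When $s>1$, responses are continuously differentiable and the response law gives the law of the marginal effects.

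By (ii) and (iii), $\sum_j\lambda_j<\infty$. Let $\mu_1>\mu_2>\cdots$ be the distinct values of the $\lambda_j$. \emph{Block} $b$ is the finite set $\{j:\lambda_j=\mu_b\}$, its size is $r_b$, and $\bG_b$, $\bff_b$, $\bu_b$ are the corresponding subvectors. The compact group $\OO=\prod_b\mathrm{O}(r_b)$ acts on sequences block by block. The symmetry group of the coefficients is the closed subgroup
$$G=\{O\in\OO:\ O\bG\sim\bG\}.$$
We strengthen $\Re_{N,0}$ in two ways, which are defined in Sections \ref{s:complete} and \ref{s:distinct}. $\Re_{N,1}$ adds a completeness condition on the coefficients. $\Re_{N,2}$ instead asks for blocks of size one and differentiable functions with simple zeros.

\begin{theorem}\label{t:main}\leavevmode
\begin{enumerate}[\textup{(}a\textup{)}]
\item If $S$ and $\wt S$ satisfy $\Re_{N,1}$ and are observationally equivalent, then they have the same block sizes and there is $O\in\OO$ such that
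$$\wt\bG\sim O\bG\qquad\text{and}\qquad\forall x\in[0,1],\quad O^{\top}\wt\bff(x)\in G\bff(x).$$
\item Let $S$ satisfy $\Re_{N,1}$. If $G$ is totally disconnected and no element of $G\setminus\{I\}$ fixes a point of $\bff([0,1])$, then $S$ is identified under $\Re_{N,1}$. This includes the case $G=\{I\}$.
\item Every structure which satisfies $\Re_{N,2}$ is identified under $\Re_{N,2}$.
\end{enumerate}
\end{theorem}

When $\alpha=\wt\alpha=0$, the conclusion of (a) implies observational equivalence. So (a) describes exactly what the cross section reveals within the class.

\subsection{Coefficients which are functions of a common unobservable}\label{s:complete}
\begin{assumption}[$\Re_{N,1}$]
$\Re_{N,0}$ holds, $J=\N$, and
\begin{equation}\label{e:T}
\begin{minipage}{0.82\textwidth}
for all $N\in\N$, a finite linear combination of the $\Gamma_j$ which is orthogonal to all polynomials in $(\Gamma_j)_{j>N}$ is zero.
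\end{minipage}
\end{equation}
\end{assumption}

\begin{example}\label{ex:basis}
In \eqref{e:NL}, condition \eqref{e:T} holds if $\P_{\bT}$ is atomless and each function in the basis $(\psi_j)$ is bounded. The dimension of $\bT$ can be infinite. Indeed, let $h\neq0$ be a finite combination of the $\psi_j$, with $\P_{\bT}(h>0)>0$, say. There is a nonzero $U\in L^2(\P_{\bT})$ which vanishes outside $\{h>0\}$ and is orthogonal to $\psi_1,\dots,\psi_N$. It is the $L^2$ limit of finite combinations $U_n$ of $(\psi_j)_{j>N}$, and $\int hU_n^2\,d\P_{\bT}\to\int hU^2\,d\P_{\bT}>0$.
\end{example}

\subsection{Without the completeness condition}\label{s:distinct}
\begin{assumption}[$\Re_{N,2}$]
$\Re_{N,0}$ holds with $s>1$, the $\lambda_j$ are distinct, and no $f_j$ has a common zero with its derivative.
\end{assumption}

This adds no condition on the law of the coefficients, which can be Gaussian or independent, and $J$ can be finite. The proof shows that the single function $\E[Y^2|X=\cdot]$ then determines every $f_j$ up to its sign, hence all the moments $\E[Y(x)Y(x')]$.

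\subsection{Almost every structural function}
Fix a noninteger $s>0$. Let $\kappa$ be a Mat\'ern covariance of order $s$, so that $\kappa(h)$ is proportional to $|h|^sK_s(|h|/\ell)$ for some $\ell>0$, where $K_s$ is the modified Bessel function of the second kind.

\begin{proposition}\label{p:gauss}
Let $(\alpha,\bG)$ satisfy $\Re_{N,0}$ \textup{(i)} and let $\sigma_j>0$ satisfy $\sum_j\sigma_j\|\Gamma_j\|_q<\infty$ for all $q\in\N$. Let $f_j=\sigma_j\xi_j$, where the $\xi_j$ are independent centered Gaussian processes with covariance $\kappa(x-x')$. For almost every $\bff$:
\begin{enumerate}[\textup{(}a\textup{)}]
\item $\Re_{N,0}$ holds with $\lambda_j=\sigma_j^2$;
\item if \eqref{e:T} holds with $J=\N$ and $G$ is totally disconnected, the structure is identified under $\Re_{N,1}$;
\item if $s>1$ and the $\sigma_j$ are distinct, the structure is identified under $\Re_{N,2}$.
\end{enumerate}
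\end{proposition}

The functions are drawn once and are common to all individuals. The Gaussian measure only serves to say how large the class is. We now return to \eqref{e:NL}. A \emph{symmetry} of a law on $\R^k$ is an isometry of its support onto itself which preserves the law.

\begin{theorem}\label{t:gauss}
Let $k\in\N$ and let $\P_{\bT}$ be an atomless law with compact support in $\R^k$. Let $\Pi$ be the centered Gaussian measure on $C([0,1]\times\mathbb S_{\bT})$ with covariance
$$\kappa(x-x')\exp\left(-|\bt-\bt'|^2\right).$$
There is an orthonormal basis of $L^2(\P_{\bT})$ in which, for $\Pi$-almost every $g$, model \eqref{e:NL} satisfies $\Re_{N,1}$ and:
\begin{enumerate}[\textup{(}a\textup{)}]
\item it is identified under $\Re_{N,1}$ if $\P_{\bT}$ has finitely many symmetries;
\item it is not identified under $\Re_{N,1}$ if $\P_{\bT}$ has infinitely many symmetries and $\alpha\indep\bT$.
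\end{enumerate}
\end{theorem}

The measure $\Pi$ has full support, because its covariance is stationary with a positive spectral density. So, in case (a), the identified functions are uniformly dense in the continuous ones. They are identified against all structures which satisfy $\Re_{N,1}$, including those with another smoothness or another dimension of heterogeneity. The argument of Doob \cite{Doob} gives the following consequence.

\begin{corollary}\label{c:doob}
In case \textup{(a)} of Theorem \ref{t:gauss}, fix $\P_{\alpha,\bT}$ and a law of $X$ with support $[0,1]$, take $\Pi$ as a prior for $g$, and observe an i.i.d.\ sample of $(X,Y)$. Let $x_1,\dots,x_p\in[0,1]$. For $\Pi$-almost every $g$, the posterior distribution of $\P_{Y(x_1),\dots,Y(x_p)}$ converges weakly, almost surely, to the point mass at its true value.
\end{corollary}

\begin{remark}
``Almost every'' cannot be replaced by genericity in the sense of Baire. Let $\bT$ be uniform on $\R/\mathbb Z$ and $\alpha=0$. The map $Tg(x,\theta)=g(x,\theta+x)$ is an isometry of $C([0,1]\times\R/\mathbb Z)$ which preserves the data. It changes $\E[Y(0)Y(1/2)]$ for $g$ in a dense open set. Every residual set contains such a $g$ together with $Tg$.
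\end{remark}

\section{The model with finitely many coefficients and arbitrary support}\label{s:fin}
In this section $\mathbb S_X$ is any set, $J=[r]$, and $\alpha=0$. An intercept is the coefficient of a constant function. We say that the law of $\bG$ is \emph{separating} if it has moments of all orders and, for all $\bu,\bv\in\C^r$,
$$\left(\forall n\in\N,\ \E[(\bu\cdot\bG)^n]=\E[(\bv\cdot\bG)^n]\right)\quad\Longrightarrow\quad\bu=\bv.$$

\begin{assumption}[$\Re_F$]\leavevmode
\begin{enumerate}[\textup{(}i\textup{)}]
\item No nonzero homogeneous polynomial vanishes on $\bff(\mathbb S_X)$.
\item $\P_{\bG}$ is determinate and separating.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{t:finite}
Let $S$ satisfy $\Re_F$. Let $\wt S$ be an observationally equivalent structure with $\wt\alpha=0$ and $\wt r<\infty$ terms. If $\wt S$ satisfies $\Re_F$ \textup{(i)}, or if $\wt r\le r$, then $\wt S$ has the same response law as $S$. In particular, $S$ is identified under $\Re_F$.
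\end{theorem}

When $f_1=1$, (i) and determinacy form Restriction $\Re_{L,3}$ of \cite{GG}, where $\bff$ is known. The price for not knowing $\bff$ and $r$ is that the law be separating. This excludes Gaussian laws with $r\ge2$ and laws with $\bG\sim-\bG$, but it is generic.

\begin{proposition}\label{p:generic}
For each $r$, there is a nonzero polynomial in the moments of order at most $2r$ such that a law on $\R^r$ with moments of all orders is separating whenever this polynomial does not vanish.
\end{proposition}

\begin{example}
Condition (i) holds if $\bff(\mathbb S_X)$ has an interior point. It also holds for $\bff(x)=(1,x^{a_1},\dots,x^{a_{r-1}})$ and any infinite $\mathbb S_X\subseteq(0,\infty)$, such as $\N$, if the $a_j$ are linearly independent over $\mathbb Q$. Indeed, a nontrivial combination of distinct real powers has finitely many positive zeros.

Condition (ii) holds for independent gamma variables with unit scale whose shape parameters $k_j$ have distinct subset sums. The $n$th cumulant of $\bu\cdot\bG$ is $(n-1)!\sum_jk_ju_j^n$. These numbers determine the measure $\sum_jk_j\delta_{u_j}$, hence $\bu$.
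\end{example}

\begin{remark}
A condition on $\wt S$ is needed in Theorem \ref{t:finite}. Let $r\ge2$ and let $\bG$ have a density bounded away from zero on a ball with center $\mt{c}$. Then $\P_{\bG}$ is a mixture which gives a weight $\pi>0$ to the law of $\mt{c}+\mt{U}$, with $\mt{U}$ uniform on a centered ball. Replacing $\mt{U}\cdot\bff(x)$ by $U_1|\bff(x)|$ gives an observationally equivalent structure with $r+1$ terms. It adds $\pi\E[U_1^2]\left(|\bff(x)||\bff(x')|-\bff(x)\cdot\bff(x')\right)$ to $\E[Y(x)Y(x')]$.
\end{remark}

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\section*{\bf APPENDIX}

\subsection{Complements}
We use the following known results.
\begin{enumerate}[(K1)]
\item A law on $\R^r$ whose one-dimensional marginals are determinate is determinate (Theorem 3 in \cite{Petersen}).
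\item If a process on $[0,1]$ has $C^1$ paths and uniformly bounded one-dimensional densities, then almost surely it has no common zero with its derivative (Bulinskaya's lemma, see Chapter 1 in \cite{AW}).
\item If a polynomial map $(P_1,\dots,P_N):\C^r\to\C^N$ is injective, then the $P_n$ generate the field $\C(u_1,\dots,u_r)$. This holds because, in characteristic zero, the degree of the field extension is the number of points in a general fiber (Proposition 7.16 in \cite{Harris}).
\item If $T_1$ and $T_2$ are Borel maps from a standard Borel space to Polish spaces and $T_2$ is constant on the fibers of $T_1$, then $T_2$ is $\sigma(T_1)$-measurable. This follows from Lusin's separation theorem (Theorem 14.7 in \cite{Kechris}).
\end{enumerate}

\begin{lemma}\label{l:chain}
Let $w$ be continuous and positive. Let $(f_j)$ be a countable family with $[f_j,f_j]_s=\lambda_jw$, where $\lambda_j\ge0$, and $[f_i,f_j]_s=0$ for $i\neq j$. Let $\omega_j\ge1$ satisfy $\sum_j\omega_j\|f_j\|_{(s)}<\infty$, and let $B$ be the Banach space of real sequences with norm $\sum_j\omega_j|u_j|$. If $\Phi,\Psi:B\to\C$ are of class $C^{m+1}$, then $\|\Phi\circ\bff\|_{(s)}<\infty$ and
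$$[\Phi\circ\bff,\Psi\circ\bff]_s=w\,\{\Phi,\Psi\}\circ\bff.$$
\end{lemma}
Any function in $C^{m+1}[0,1]$ can be added to the family, with $\lambda=0$.

\begin{proof}
The curve $\bff:[0,1]\to B$ is of class $C^m$. We claim that
\begin{equation}\label{e:lin}
\Delta_{n,k}(\Phi\circ\bff)=\sum_j\partial_j\Phi(\bff(k2^{-n}))\Delta_{n,k}f_j+R_{n,k},\qquad|R_{n,k}|\le C2^{-n}+\eta_n\sum_j\omega_j|\Delta_{n,k}f_j|,
\end{equation}
with $\eta_n\to0$. If $m=0$, this follows from the mean value theorem and the uniform continuity of $D\Phi$ on the closed convex hull of $\bff([0,1])$, which is compact. If $m\ge1$, the chain rule shows that $(\Phi\circ\bff)^{(m)}-D\Phi(\bff)\bff^{(m)}$ and $D\Phi(\bff)$ are of class $C^1$, so \eqref{e:lin} holds with $\eta_n=0$.

By the triangle inequality,
$$|R_{n,\cdot}|_n\le C2^{n(H-1)}+\eta_n\sum_j\omega_j\|f_j\|_{(s)}\longrightarrow0.$$
Because $|\partial_j\Phi\circ\bff|\le C\omega_j$, the terms with $j>N$ in \eqref{e:lin} have total $|\cdot|_n$ norm at most $C\sum_{j>N}\omega_j\|f_j\|_{(s)}$, uniformly in $n$. This proves that the norm is finite and, by the Cauchy--Schwarz inequality, reduces the computation of the bracket to finite sums. For fixed $i$ and $j$, the signed measures $2^{n(2H-1)}\sum_k\Delta_{n,k}f_i\,\Delta_{n,k}f_j\,\delta_{k2^{-n}}$ have bounded total variation, and their distribution functions converge by \eqref{e:bracket}. So they converge against continuous functions on every $[0,x]$, which gives the formula. The series $\{\Phi,\Psi\}\circ\bff$ converges uniformly because $\lambda_j\int_0^1 w\le\|f_j\|_{(s)}^2$.
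\end{proof}

\begin{lemma}\label{l:indep}
Under $\Re_{N,0}$, if $P$ is a nonzero polynomial in finitely many $u_j$, the zeros of $P\circ\bff$ form a nowhere dense set.
\end{lemma}
\begin{proof}
Otherwise, there are an interval and a nonzero $P$ of minimal degree such that $P\circ\bff$ vanishes on it. On this interval, $0=[P\circ\bff,f_j]_s=\lambda_jw\,(\partial_jP)\circ\bff$. By minimality, all $\partial_jP$ are zero. So $P$ is constant, hence zero.
\end{proof}

For a multi-index $\bn$ indexed by blocks, define the polynomials
$$M_{\bn}(\bu)=\E\Big[\prod_c(\bu_c\cdot\bG_c)^{n_c}\Big],\qquad\bv_{b,\bn}(\bu)=\E\Big[\bG_b\prod_c(\bu_c\cdot\bG_c)^{n_c}\Big]\in\R^{r_b}.$$
Let $\mathcal I_N$ be the set of $\bn$ such that $n_c=0$ for all $c\le N$.

\begin{lemma}\label{l:rank}
Assume $\Re_{N,1}$.
\begin{enumerate}[\textup{(}a\textup{)}]
\item For all $b\le N$, there are $\bn_1,\dots,\bn_{r_b}\in\mathcal I_N$ such that $\det(\bv_{b,\bn_1},\dots,\bv_{b,\bn_{r_b}})$ is a nonzero polynomial.
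\item If $O\in G\setminus\{I\}$, then $O_b\ne I$ for infinitely many $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose a real sequence $\bu$ for which $W=\mathrm{span}\{\bv_{b,\bn}(\bu):\bn\in\mathcal I_N\}$ has maximal dimension. Finitely many of these vectors span $W$, and they only involve blocks up to some $N'\ge N$. They do not change when $\bu$ is modified beyond block $N'$. By maximality, $\bv_{b,\bn}(\bu')\in W$ for all $\bn\in\mathcal I_{N'}$ and all $\bu'$. Let $\bz\perp W$. Expanding $\bz\cdot\bv_{b,\bn}(\bu')=0$ in $\bu'$ shows that $\bz\cdot\bG_b$ is orthogonal to all monomials in $(\bG_c)_{c>N'}$. By \eqref{e:T}, $\bz=0$. So $W=\R^{r_b}$.

(b) Let $O\in G$ with $O_c=I$ for all $c>N$. Because $O\bG\sim\bG$, each coordinate of $(O_b-I)\bG_b$ is orthogonal to all polynomials in $(\bG_c)_{c>N}$. By \eqref{e:T} and orthonormality, $O_b=I$.
\end{proof}

\subsection{Proofs}
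\begin{proof}[\bf Proof of Theorem \ref{t:main}]
Let $S$ and $\wt S$ be observationally equivalent and satisfy $\Re_{N,0}$. Rescaling $w$ and $\wt w$, we assume $\mu_1=\wt\mu_1=1$. Lemma \ref{l:chain} is applied with $\omega_j=\|\Gamma_j\|_q$ and $q\ge2$ as large as needed, so that $\bu\mapsto\bu\cdot\bG$ is bounded from $B$ to $L^q$. The same is done for $\wt S$.

\emph{Step 1: $s$, $w$, and the $\mu_b$ are identified.}
The function
$$V(x)=\E[Y(x)^2]=\E[\alpha^2]+\sum_jf_j(x)^2$$
is the same in both structures. By Lemma \ref{l:chain}, $[V,V]_s=4w\sum_j\lambda_jf_j^2$, which is not identically zero, and $\|V\|_{(\wt s)}<\infty$. If $\wt s>s$, the latter bound gives $[V,V]_s=0$, because either $V\in C^{m+1}$, or $\wt m=m$ and $\wt H>H$. So $\wt s\le s$, and $\wt s=s$ by symmetry.

For $l\in\N$, let $V_l=\sum_j(w\lambda_j)^lf_j^2$. We have $[V,V]_s=4V_1$ and, adding $w$ to the family in Lemma \ref{l:chain}, $[V,V_l]_s=4V_{l+1}$. Hence $V_l=\wt V_l$ for all $l$. For each $x$, the numbers $V_1(x),V_2(x),\dots$ are the moments of the compactly supported measure
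$$\sum_bw(x)\mu_b|\bff_b(x)|^2\,\delta_{w(x)\mu_b},$$
so this measure is the same in both structures. By Lemma \ref{l:indep} and Baire's theorem, there is a dense set of $x$ at which no $f_j$ and no $\wt f_j$ vanishes. At such $x$, comparing the atoms in decreasing order gives $w(x)=\wt w(x)$, the same number of blocks, and $\mu_b=\wt\mu_b$. By continuity, $w=\wt w$.

We say that a function $\Phi$ and its counterpart $\wt\Phi$ \emph{agree} if $\Phi\circ\bff=\wt\Phi\circ\wt\bff$ on $[0,1]$. By Lemma \ref{l:chain}, agreement is preserved by $\{\cdot,\cdot\}$, where each side is computed in its own structure.

\emph{Step 2: the $M_{\bn}$ agree.}
Let $\Lambda\bu=(\lambda_ju_j)_j$, $Q_0(\bu)=\E[\alpha^2]+|\bu|^2$, and $Q_l(\bu)=\bu\cdot\Lambda^l\bu$ for $l\in\N$. The $Q_l$ agree by Step 1. For $t\in\R$, $p\in\N_0$, and $l_1,\dots,l_p\in\N$, let
$$\Phi_{t;l_1,\dots,l_p}(\bu)=\E\Big[e^{it(\alpha+\bu\cdot\bG)}\prod_{a=1}^p(\Lambda^{l_a}\bu)\cdot\bG\Big].$$
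By Taylor's formula and H\"older's inequality, this function is of class $C^{m+1}$ on $B$ when $q\ge p+m+2$. No moment of $\alpha$ is involved. Differentiating in the direction $\Lambda^l\bu$ gives, for $l\in\N$,
$$\tfrac12\{\Phi_{t;l_1,\dots,l_p},Q_{l-1}\}=it\,\Phi_{t;l_1,\dots,l_p,l}+\sum_{a=1}^p\Phi_{t;l_1,\dots,l_a+l,\dots,l_p}.$$
For $p=0$, the functions agree by observational equivalence. By induction on $p$, they all agree for $t\ne0$, and for $t=0$ by continuity. By multilinearity,
$$\E\Big[\prod_{a=1}^p\big(\pi_a(\Lambda)\bff(x)\big)\cdot\bG\Big]$$
is the same in both structures for all polynomials $\pi_a$ which vanish at $0$. The point $\mu_b$ is isolated in the compact set $\{0,\mu_1,\mu_2,\dots\}$, so its indicator is a uniform limit of such polynomials on this set. By $\Re_{N,0}$ (ii), the corresponding factors converge to $\bff_b(x)\cdot\bG_b$ in every $L^q$. So $M_{\bn}$ and $\wt M_{\bn}$ agree for all $\bn$.

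\emph{Step 3: brackets can be taken in one block.}
Let $\mathcal A$ be the vector space of pairs $(P,\wt P)$ of real polynomials which agree. It is stable under $\{P,P'\}=\sum_b\mu_b\nabla_bP\cdot\nabla_bP'$, where $\nabla_b$ is the gradient in $\bu_b$. Taking $P'=M_{2\mt{e}_b}=|\bu_b|^2$ shows that it is stable under the Euler operators $\bu_b\cdot\nabla_b$. The projection of a pair on given degrees in the blocks is a polynomial in these operators, so $\mathcal A$ is stable under such projections. If $P$ and $P'$ have block degrees $\bn$ and $\bn'$, then $\nabla_bP\cdot\nabla_bP'$ has block degrees $\bn+\bn'-2\mt{e}_b$, and these differ across $b$. Therefore $\mathcal A$ is stable under each operation
\begin{equation}\label{e:block}
(P,P')\mapsto\nabla_bP\cdot\nabla_bP'.
\end{equation}

\emph{Step 4: proof of \textup{(a)}.}
Assume that both structures satisfy $\Re_{N,1}$. By Lemmas \ref{l:indep} and \ref{l:rank} (a) and Baire's theorem, there is a dense set of $x$ such that, for all $b\le N$, the vectors $\bv_{b,\bn}(\bff(x))$, $\bn\in\mathcal I_N$, span $\R^{r_b}$, and their counterparts span $\R^{\wt r_b}$. Fix such an $x$ and fix $N$.

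For $b\le N$ and $\bn\in\mathcal I_N$, let $L_{b,\bn}=M_{\mt{e}_b+\bn}=\bu_b\cdot\bv_{b,\bn}$. The vector $\bv_{b,\bn}$ does not depend on $\bu_1,\dots,\bu_N$, so $\nabla_bL_{b,\bn}=\bv_{b,\bn}$. By \eqref{e:block}, the inner products $\bv_{b,\bn}\cdot\bv_{b,\bn'}$ agree. Two spanning families with the same Gram matrix differ by an isometry. Hence $r_b=\wt r_b$ and there is $O_b\in\mathrm{O}(r_b)$ such that
$$\forall\bn\in\mathcal I_N,\qquad\wt\bv_{b,\bn}(\wt\bff(x))=O_b\bv_{b,\bn}(\bff(x)).$$
Because the $L_{b,\bn}$ agree, $\wt\bff_b(x)=O_b\bff_b(x)$.

Next, let $b_1,\dots,b_p\in[N]$, $\bn_1,\dots,\bn_p\in\mathcal I_N$, and $\bk=\sum_a\mt{e}_{b_a}$. Apply to $M_{\bk}$, one after the other, the operations $P\mapsto\nabla_{b_a}P\cdot\nabla_{b_a}L_{b_a,\bn_a}$. They are derivatives in the first $N$ blocks, in directions which do not depend on these blocks. The result is
$$\bk!\;\E\Big[\prod_{a=1}^p\bv_{b_a,\bn_a}\cdot\bG_{b_a}\Big],$$
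and it agrees with its counterpart by Step 3. Evaluating at $x$ and using the spanning property, we find that $(O_b\bG_b)_{b\le N}$ and $(\wt\bG_b)_{b\le N}$ have the same moments. By (K1), they have the same law.

Thus, for each $N$, the set of $O\in\OO$ such that $(O_b\bG_b)_{b\le N}\sim(\wt\bG_b)_{b\le N}$ and $O_b\bff_b(x)=\wt\bff_b(x)$ for $b\le N$ is nonempty. These sets are compact and decreasing, so there is $O(x)\in\OO$ with
\begin{equation}\label{e:gauge}
O(x)\bG\sim\wt\bG,\qquad O(x)\bff(x)=\wt\bff(x).
\end{equation}
By compactness of $\OO$ and continuity of the functions, such an $O(x)$ exists for every $x\in[0,1]$. Since $O(0)^{\top}O(x)\in G$, (a) holds with $O=O(0)$.

\emph{Step 5: in cases \textup{(b)} and \textup{(c)}, $\wt\bff=O\bff$ for a constant $O\in\OO$.}
In case (b), two solutions of \eqref{e:gauge} differ by an element of $G$ which fixes $\bff(x)$, so the solution is unique. The map $x\mapsto O(x)$ has a closed graph and takes values in a compact space, hence is continuous. Then $O(0)^{\top}O(x)$ is a continuous path in the totally disconnected group $G$, and it is constant.

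In case (c), blocks have size one in both structures, and $\wt f_b^2=f_b^2$ because the $M_{2\mt{e}_b}$ agree. The function $f_b$ has finitely many zeros, all simple. Between consecutive zeros, $\wt f_b=\pm f_b$. Because $\wt f_b$ is differentiable, the sign is the same on both sides of a zero.

\emph{Step 6: the response law.}
Let $\bG'=O^{\top}\wt\bG$, so that $\wt Y(x)=\wt\alpha+\sum_b\bff_b(x)\cdot\bG_b'$. For a multi-index $\bk$ indexed by $J$, let
$$F_{t,\bk}(x)=\E[e^{itY(x)}\bG^{\bk}],\qquad\wt F_{t,\bk}(x)=\E[e^{it\wt Y(x)}(\bG')^{\bk}].$$
Lemma \ref{l:chain} gives $[F_{t,\bk},f_j]_s=it\lambda_jwF_{t,\bk+\mt{e}_j}$. The same identity holds for $\wt F$, because $f_j=(O^{\top}\wt\bff)_j$. By induction, $F_{t,\bk}=\wt F_{t,\bk}$ for $t\neq0$, and for $t=0$ by continuity.

Fix $N\in J$. By the case $t=0$ and (K1), $(\Gamma_j)_{j\le N}$ and $(\Gamma'_j)_{j\le N}$ have the same determinate law $\nu$. Let $h$ be the real or imaginary part of the difference between the regression functions of $e^{itY(0)}$ on $(\Gamma_j)_{j\le N}$ and of $e^{it\wt Y(0)}$ on $(\Gamma'_j)_{j\le N}$. Then $|h|\le2$ and $h$ is orthogonal to all polynomials in $L^2(\nu)$. So $(1+h/2)\nu$ is a law with the same moments as $\nu$, and $h=0$. Hence $(Y(0),\bG)\sim(\wt Y(0),\bG')$. Finally,
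$$Y(x)=Y(0)+\sum_b(\bff_b(x)-\bff_b(0))\cdot\bG_b,$$
and the same formula holds for $\wt Y$ and $\bG'$. The response laws coincide.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:gauss}]
(a) Because $s$ is not an integer, the series of $K_s$ gives $\kappa(h)=A(h^2)+|h|^{2s}A_*(h^2)$, with $A$ and $A_*$ entire and $A_*(0)\ne0$. So a process $\xi$ with this covariance has $C^m$ paths, and the covariance $\rho=(-1)^m\kappa^{(2m)}$ of $\xi^{(m)}$ satisfies, for a constant $w>0$,
$$2(\rho(0)-\rho(h))=w|h|^{2H}+O(h^2),\qquad|\rho''(h)|\le C|h|^{2H-2}\quad(0<|h|\le1).$$
It follows that $|\E[\Delta_{n,k}\xi\,\Delta_{n,l}\xi]|\le C2^{-2nH}(1+|k-l|)^{2H-2}$. Let $Z_n(x)$ be the left-hand side of \eqref{e:bracket} with $F=F'=\xi$. Its mean tends to $wx$ and, by the Gaussian formula for fourth moments, its variance is at most
$$C2^{-2n}\sum_{k,l\le2^n}(1+|k-l|)^{4H-4}\le C'2^{-\eta n}$$
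for some $\eta>0$. This is the argument of \cite{Gladyshev}. Hence $\sum_n\E|Z_n(x)-\E Z_n(x)|<\infty$. So almost surely $Z_n(x)\to wx$ for all rational $x$, and for all $x$ by monotonicity. Also $\E[\sup_nZ_n(1)]<\infty$, which with Fernique's theorem gives $\E\|\xi\|_{(s)}<\infty$. Applying the convergence to $(\xi_i\pm\xi_j)/\sqrt2$ gives $[\xi_i,\xi_j]_s=0$ for $i\ne j$. This proves (iii). The series in (ii) has finite expectation for each $q$.

(b) We check the last condition of Theorem \ref{t:main} (b). The paths of $\xi$ are H\"older of some exponent $\beta>0$. Fix $d>1/\beta$. Almost surely, $d$ independent copies of $\xi$ have no common zero. Indeed, if their H\"older constants are at most $L$, a common zero forces all of them to be at most $L2^{-n\beta}$ in absolute value at some point $k2^{-n}$. This has probability $O(2^{n(1-d\beta)})$.

Let $O\in G\setminus\{I\}$. By Lemma \ref{l:rank} (b), there is $N$ such that $O_b\ne I$ for $d$ blocks $b\le N$. For each of them, take a unit vector $\bz_b$ in the range of $(O_b-I)^{\top}$. If $O\bff(x)=\bff(x)$, the $d$ processes $\bz_b\cdot\bff_b$ vanish at $x$. They are multiples of independent copies of $\xi$, so this belongs to a null event which only depends on $(O_b)_{b\le N}$. The image of $G$ in $\prod_{b\le N}\mathrm{O}(r_b)$ is finite, because a compact totally disconnected group has arbitrarily small open subgroups and a Lie group has no small nontrivial subgroup. So countably many null events cover all $O$.

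(c) This follows from (a), (K2), and Theorem \ref{t:main} (c).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:gauss}]
Let $\Sigma(\bt,\bt')=\exp(-|\bt-\bt'|^2)$. Its integral operator on $L^2(\P_{\bT})$ is injective, because the Gaussian function has a positive Fourier transform. By Mercer's theorem, $\Sigma(\bt,\bt')=\sum_j\lambda_j\psi_j(\bt)\psi_j(\bt')$ on $\mathbb S_{\bT}^2$, where $\lambda_j>0$ and $(\psi_j)$ is an orthonormal basis of continuous functions. In this basis, $f_j=\lambda_j^{1/2}\xi_j$, with $(\xi_j)$ as in Proposition \ref{p:gauss}.

On $\mathbb S_{\bT}^2$, the kernel is within $Ce^{-n}$ of its Taylor polynomial of degree $n$, which has rank $O(n^k)$. So $\sum_j\lambda_j^{\epsilon}<\infty$ for all $\epsilon>0$. Since $\lambda_j\psi_j^2\le1$ and $\|\Gamma_j\|_2=1$,
\begin{equation}\label{e:Lq}
\lambda_j^{1/2}\|\Gamma_j\|_q\le\lambda_j^{1/q}\qquad(q\ge2).
\end{equation}
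The $\Gamma_j$ are bounded, hence determinate. By Proposition \ref{p:gauss} (a) and Example \ref{ex:basis}, $\Re_{N,1}$ holds for almost every $g$.

(a) The map $\tau(\bt)=(\lambda_j^{1/2}\psi_j(\bt))_j$ is a homeomorphism of $\mathbb S_{\bT}$ onto the support of $\tau(\bT)$ in $\ell^2$, and $\tau(\bt)\cdot\tau(\bt')=\Sigma(\bt,\bt')$. An element $O$ of $G$ is an isometry of $\ell^2$ which preserves the law of $\tau(\bT)$. So $\tau^{-1}O\tau$ preserves $\P_{\bT}$ and $\Sigma$, and is a symmetry of $\P_{\bT}$. It determines $O$, because $\tau(\mathbb S_{\bT})$ spans a dense subspace of $\ell^2$. Hence $G$ is finite and Proposition \ref{p:gauss} (b) applies.

(b) Symmetries extend uniquely to isometries of the affine hull of $\mathbb S_{\bT}$ and form a compact Lie group. As it is infinite, it contains a nontrivial one-parameter subgroup $(R_t)_{t\in\R}$. The function $\wt g(x,\bt)=g(x,R_x\bt)$ gives the same data as $g$, because $\alpha\indep\bT$. Composition with $R_t$ preserves the eigenspaces of $\Sigma$. So $\wt g$ corresponds to the same $(\alpha,\bG)$ and to
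$$\wt\bff_b(x)=e^{xA_b}\bff_b(x),$$
where the matrices $A_b$ are skew-symmetric and not all zero.

We check $\Re_{N,1}$ for this structure. Conditions (i) and \eqref{e:T} are unchanged. Condition (iii) follows from Lemma \ref{l:chain}, with the function $x$ added to the family, because $e^{xA_b}$ is orthogonal. For (ii), let $a=\|A_b\|$. There is a complex eigenfunction $\psi$ of norm one in block $b$ with $\psi\circ R_t=e^{iat}\psi$, so
$$\mu_be^{iat}=\iint\Sigma(R_t\bt,\bt')\psi(\bt')\overline{\psi(\bt)}\,d\P_{\bT}(\bt')d\P_{\bT}(\bt).$$
Differentiating $p$ times in $t$ gives $\mu_b\|A_b\|^p\le C_p$. By Leibniz's rule, for $j$ in block $b$,
$$\|\wt f_j\|_{(s)}\le C(1+\|A_b\|)^{m+1}\sum_{i:\lambda_i=\mu_b}\|f_i\|_{(s)}.$$
With \eqref{e:Lq} and $p\ge2q(m+1)$, the $\Pi$-expectation of $\sum_j\|\wt f_j\|_{(s)}\|\Gamma_j\|_q$ is at most
$$C\sum_br_b^2\mu_b^{1/(2q)}\le C\Big(\sum_j\lambda_j^{1/(4q)}\Big)^2<\infty.$$
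So (ii) holds almost surely.

Suppose that the two response laws were equal. Then $\wt\bff(x)\cdot\wt\bff(x')=\bff(x)\cdot\bff(x')$ for all $x$ and $x'$. For fixed $x'$, both series converge in $\|\cdot\|_{(s)}$. Their brackets with the coordinates of $\bff_b$ give $e^{(x'-x)A_b}\bff_b(x')=\bff_b(x')$ for all $x$. So $A_b\bff_b(x')=0$ for all $x'$, and $A_b=0$ by Lemma \ref{l:indep}. As $b$ is arbitrary, this is a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:doob}]
Take a Borel set of full $\Pi$-measure on which the conclusion of Theorem \ref{t:gauss} (a) holds. The maps $T_1:g\mapsto\P_{X,Y}$ and $T_2:g\mapsto\P_{Y(x_1),\dots,Y(x_p)}$ are continuous. $T_1(g)$ determines $\P_{Y(x)}$ for all $x$, because these laws are weakly continuous in $x$. So, on this set, $T_2$ is constant on the fibers of $T_1$, and it is $\sigma(T_1)$-measurable by (K4). Moreover, $T_1(g)$ is almost surely the limit of the empirical measures. Hence $T_2(g)$ is almost surely a measurable function of the infinite sample. We conclude by applying L\'evy's martingale convergence theorem to a countable convergence determining family of bounded continuous functions of $T_2(g)$.
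\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:finite}]
We can assume that $\wt\bff(\mathbb S_X)$ spans $\R^{\wt r}$. This holds under $\Re_F$ (i), and otherwise we lower $\wt r$ without changing the process $\wt Y$. Then $\wt\bG$ has moments of all orders. Let $P_n(\bu)=\E[(\bu\cdot\bG)^n]$ and $\wt P_n(\wt\bu)=\E[(\wt\bu\cdot\wt\bG)^n]$. We have
\begin{equation}\label{e:mom}
\forall n\in\N,\ \forall x\in\mathbb S_X,\qquad P_n(\bff(x))=\wt P_n(\wt\bff(x)).
\end{equation}
Let $\mathcal B\subseteq\C[\bu]$ and $\wt{\mathcal B}\subseteq\C[\wt\bu]$ be the graded algebras generated by the $P_n$ and by the $\wt P_n$.

By Hilbert's basis theorem, finitely many of the equations $P_n(\bu)=P_n(\bv)$ imply the others. So $(P_1,\dots,P_N)$ is injective on $\C^r$ for some $N$. By (K3), the field of fractions of $\mathcal B$ is $\C(\bu)$. Also, $0$ is the only common zero of $P_1,\dots,P_N$. By the Nullstellensatz, their ideal contains all monomials of some degree $D$. By induction on the degree, the monomials of degree less than $D$ generate $\C[\bu]$ as a $\mathcal B$-module. So each $u_j$ is integral over $\mathcal B$.

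Give weight $n$ to an indeterminate $T_n$ and let $R$ be a weighted homogeneous polynomial with $R(\wt P_1,\wt P_2,\dots)=0$. By \eqref{e:mom}, the homogeneous polynomial $R(P_1,P_2,\dots)$ vanishes on $\bff(\mathbb S_X)$, so it is zero by $\Re_F$ (i). Hence $\wt P_n\mapsto P_n$ defines a surjective graded homomorphism $\chi:\wt{\mathcal B}\to\mathcal B$. If $\wt S$ satisfies $\Re_F$ (i), the same argument shows that $\chi$ is injective. If $\wt r\le r$, take $y_1,\dots,y_r\in\wt{\mathcal B}$ whose images are algebraically independent. A nonzero $z\in\wt{\mathcal B}$ is algebraic over $\C[y_1,\dots,y_r]$, so $\sum_ic_i(y_1,\dots,y_r)z^i=0$ for polynomials $c_i$ with $c_0\ne0$. Applying $\chi$ shows that $\chi(z)\neq0$. In both cases, $\chi$ is an isomorphism.

Its inverse extends to an embedding of fields $\iota:\C(\bu)\to\C(\wt\bu)$. Each $\iota(u_j)$ is integral over $\C[\wt\bu]$, which is integrally closed, so it is a polynomial. Since $\mathcal B$ is graded, $u_j$ is a ratio of homogeneous elements of $\mathcal B$ whose degrees differ by one. So $\iota(u_j)$ is a linear form. Thus there is a complex $r\times\wt r$ matrix $M$ such that
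$$\forall n\in\N,\qquad\wt P_n(\wt\bu)=P_n(M\wt\bu).$$
By \eqref{e:mom} and separation, $\bff(x)=M\wt\bff(x)$ for all $x$. Both ranges span their spaces, so $M$ is real and has rank $r$. The vector $\wt\bG$ has the same moments as $M^{\top}\bG$. In particular, it lies almost surely in the range of $M^{\top}$, and $\wt\bG=M^{\top}\bG'$, where $\bG'$ has the same moments as $\bG$. By determinacy, $\bG'\sim\bG$. We conclude because $\wt Y(x)=\bff(x)\cdot\bG'$ for all $x$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:generic}]
Let $\mathcal V$ be the space of tuples $(P_1,\dots,P_{2r})$ of complex forms in $r$ variables with $\deg P_n=n$. For $P_n(\bu)=\E[(\bu\cdot\bG)^n]$, the coordinates in $\mathcal V$ are nonzero multiples of the moments. It suffices to show that the tuples which are not injective lie in a hypersurface of $\mathcal V$.

If $\bu$ and $\bv$ are linearly independent, the equations $P_n(\bu)=P_n(\bv)$ are $2r$ independent linear conditions on $\mathcal V$. They only depend on $(\bu,\bv)$ up to a common scalar, that is, on $2r-1$ parameters. So the tuples which fail to separate such a pair lie in a variety of dimension at most $\dim\mathcal V-1$.

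If $\bu\ne\bv$ are dependent, we can assume $\bu\ne0$ and $\bv=c\bu$ with $c\ne1$. Two consecutive powers of $c$ cannot both be $1$, so $c^n\ne1$ for at least $r$ values of $n\in[2r]$. If the tuple does not separate $\bu$ and $\bv$, the corresponding $r$ forms vanish at $\bu$ and their resultant is zero. There are finitely many such resultants and each is a nonzero polynomial on $\mathcal V$.
\end{proof}

\end{document}
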